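# A sharp bound on the synaptic decay time for synchronous chaos in homogeneous excitatory networks with short-term plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous chaos has been observed in homogeneous networks of excitatory leaky integrate-and-fire neurons whose depressing synapses decay much faster than the membrane potential. We determine how far this separation of time scales can be relaxed, for fully synchronous solutions with suprathreshold drive. If the synaptic decay time $\tau_{in}$, in units of the membrane time constant, is at least $1$, every such solution converges to a unique periodic orbit, whatever the other parameters. For every $\tau_{in}<1$, suitable values of the other parameters give a topological entropy of at least $\log 2-\epsilon$ per spike, for any $\epsilon>0$. Suitable values also give a positive Lyapunov exponent on positive measure sets of couplings and of synchronous initial states. At a fixed release fraction below one, the shortest recovery time compatible with positive entropy is $\tau_{in}/(1-\tau_{in})$ up to constant factors. The constructions use a drive close to the firing threshold, which is unavoidable as $\tau_{in}\to1$.

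---

Short-term synaptic plasticity can make a deterministic neural population fire irregularly. Chaotic dynamics has been reported in rate models with depression and facilitation [1], and in single hybrid neurons with adaptation [2]. Whether such mechanisms are relevant to real circuits depends on the time scales that they need.

Pittorino *et al.* [3] found a particularly simple mechanism in excitatory leaky integrate-and-fire (LIF) networks with Tsodyks-Uziel-Markram (TUM) synapses [4]. The synchronous dynamics of the homogeneous network is chaotic in a window of couplings, and disorder turns this window into a phase with avalanches. Their evidence consists of simulations, a comparison of the weak and strong coupling limits, and a limiting map for $\tau_{in}\to0$. It concerns the regime $\tau_{in}\ll T\ll\tau_R$, where $T$ is the free firing period and $\tau_R$ the recovery time, and it is illustrated mostly at $\tau_{in}=10^{-3}$. Later work keeps the same separation [5]. At the physiologically motivated value $\tau_{in}=0.2$, the homogeneous network had been found to be periodic [6]. The authors of Ref. [3] observed that a weaker drive allows chaos at larger $\tau_{in}$, but did not determine how far this can go.

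In this Letter we prove that the limit is exactly the membrane time constant. Synchronous chaos is impossible for $\tau_{in}\ge1$, and it occurs for every $\tau_{in}<1$ if the other parameters are suitably chosen. Complete proofs are in the Supplemental Material (SM).

The network has $N$ identical neurons. Time is measured in units of the membrane time constant, and between spikes

$$
\dot v_i=a-v_i+\frac{gk_0}{N}\sum_{j=1}^N y_j,\qquad 
\dot y_i=-\frac{y_i}{\tau_{in}},\qquad 
\dot z_i=\frac{y_i}{\tau_{in}}-\frac{z_i}{\tau_R}. \tag{1}
$$

Here $y_i$, $z_i$ and $x_i=1-y_i-z_i$ are the nonnegative fractions of active, inactive and available resources. When $v_i$ reaches $1$, it is reset to $0$ and $y_i$ increases by $ux_i$. Throughout, $a>1$, $0<u\le1$ and $g,k_0,\tau_{in},\tau_R>0$. We study synchronous solutions, in which all neurons have the same state. These also describe one neuron that excites itself.

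*Event driven map.* Put $\alpha=1/\tau_{in}$, $\rho=1/\tau_R$, $\gamma=gk_0$ and $q=1-u$. Let $I$ be the current $\gamma y$ just after a spike, and let $J$ be its jump at that spike. The physical states form the triangle

$$\mathcal D=\{0\le J\le I,\ \ uI+qJ\le u\gamma\}.$$

The next interspike interval $\Delta(I)$ is determined by

$$\int_0^{\Delta}e^{t}\,(a-1+Ie^{-\alpha t})\,dt=1. \tag{2}$$

The state at the next spike, $(I_+,J_+)=F(I,J)$, is

$$J_+=qrJ+u(1-r)(\gamma-\bar I),\qquad I_+=P+J_+, \tag{3}$$

where

$$r=e^{-\rho\Delta},\qquad P=Ie^{-\alpha\Delta},\qquad 
\bar I=\frac{\rho I}{1-r}\int_0^\Delta e^{-\rho(\Delta-t)-\alpha t}\,dt .$$

The continuous map $F:\mathcal D\to\mathcal D$ is the map of Ref. [3] after an affine change of variables. Our results involve the combination

$$\Lambda=\frac{\alpha-1}{\rho}=\tau_R\Big(\frac1{\tau_{in}}-1\Big).$$

*Periodic phase.* The first result is global, and it holds at every coupling strength.

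**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If*

$$\frac1{\tau_{in}}-1\le\max\Big\{\frac{c}{\tau_R},\ 2(a-1)\Big\}, \tag{4}$$

*then, for every $g>0$ and $0<u\le1$, the map $F$ has a unique fixed point, and all orbits in $\mathcal D$ converge to it uniformly. In particular, this holds whenever $\tau_{in}\ge1$.*

Condition (4) limits how quickly the interspike interval grows when the current decreases. The proof first uses this limit to bound the smallest and largest currents that can recur. Within those bounds the map has a Lyapunov function.

*Chaotic phase.* For $\tau_{in}<1$ there is a critical current. At $a=1$, Eq. (2) has a solution only if $I>\alpha-1$. Writing $\delta=1-(\alpha-1)/I$, the recovery factor is then exactly

$$r=\delta^{1/\Lambda}.$$

Thus $1/\Lambda$ plays the role of the saddle index in homoclinic bifurcation theory [7]. For large $\Lambda$, small changes in the last current of a burst produce large changes in the resources available for the next one.

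Given $\Theta>0$, call an interspike interval longer than $\Theta$ a *pause*. A *burst* consists of the synchronous spikes between two consecutive pauses. Let $\kappa_K>1$ solve $\sum_{k=1}^K\kappa_K^{-k}=1$. Then $\kappa_2=(1+\sqrt5)/2$, and $\kappa_K\to2$ as $K\to\infty$.

**Theorem 2.** *Let $\tau_{in}<1$, $0<u\le1$ and $K\ge2$. There is $\Lambda_0$ such that, if $\Lambda\ge\Lambda_0$, the following holds for a suitable $g$ and all $a>1$ sufficiently close to $1$. For some $\Theta$, every infinite sequence with entries in $\{1,\dots,K\}$ is the sequence of burst sizes of a synchronous solution, and the topological entropy of $F$ is at least $\log\kappa_K$.*

*For $u<1$, $\Lambda_0$ depends only on $u$ and $K$. For $u=1/2$ and $K=2$, one can take $\Lambda_0=10$.*

At the values $\tau_R=10$ and $u=1/2$ used in Ref. [5], a suitable drive and coupling therefore give positive entropy for every $\tau_{in}\le1/2$. No drive or coupling does so for $\tau_{in}\ge1$.

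More generally, fix $u<1$ and $\tau_{in}<1$. Let $\tau_R^{\min}$ be the infimum of the recovery times for which some $a$ and $g$ give positive entropy. Theorems 1 and 2 give

$$c\,\frac{\tau_{in}}{1-\tau_{in}}\ \le\ \tau_R^{\min}\ \le\ \Lambda_0(u)\,\frac{\tau_{in}}{1-\tau_{in}}. \tag{5}$$

Theorem 1 also shows that positive entropy requires $a-1<(1-\tau_{in})/(2\tau_{in})$. Both slow recovery and a drive near threshold are therefore forced as $\tau_{in}\to1$. The attainable entropy per spike, however, does not tend to zero. Its supremum over $a$, $g$ and $\tau_R$ is at least $\log2$ for every $\tau_{in}<1$, and is zero at $\tau_{in}=1$.

*Chaotic attractors.* Positive topological entropy could describe only transients. The threshold is also sharp for persistent chaos. We say that $F$ has *observable chaos* if it has an ergodic invariant probability measure, with a positive Lyapunov exponent, that describes the time averages of a set of initial states of positive area in $\mathcal D$.

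**Theorem 3.** *Suppose that either*

*(i) $\tau_{in}<1$ is given and $u$ is sufficiently small, or*

*(ii) $u<1$ is given and $\tau_{in}<1$ is sufficiently close to $1$.*

*Then, for $\tau_R$ sufficiently large and $a>1$ sufficiently close to $1$, the map $F$ has observable chaos for a set of couplings $g$ of positive Lebesgue measure.*

The proof shows that the return map over a long burst is close to the quadratic family, and then applies a theorem of Berger [8].

In summary, the synchronous LIF-TUM dynamics can be chaotic, for some choice of the remaining parameters, if and only if the synaptic current decays faster than the membrane potential. The two decay times can be arbitrarily close, at the cost in recovery time given by Eq. (5). We have not determined the best constants in that equation. Stability against desynchronizing perturbations, which is delicate for exponential pulses [9], and the avalanches of the disordered network are not addressed by these theorems.

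---

# Supplemental Material

## I. THE EVENT DRIVEN MAP

### A. Basic identities

Equation (2) follows by integrating the derivative of $e^t(v-1)$ between two spikes. During that interval, $\gamma x$ starts from $qJ/u$ and has derivative

$$\rho\gamma z=\rho(\gamma-\gamma x-Ie^{-\alpha t})\ge0.$$

This gives Eq. (3), and it also shows that $J_+\ge qJ$.

Define the following functions of $I$:

$$S=I-P,\qquad R=\bar I-P,\qquad n=\frac r{1-r},\qquad G=nS+R,\qquad \Psi=I-qP=uI+qS.$$

A prime denotes differentiation in $I$. For a state $(I,J)$ put $w=uI+qJ$. Then

$$w_+=J_++uP(I)=I_+-qP(I).$$

Dividing the first of Eqs. (3) by $1-r$ gives

$$u\gamma=n\,(J_+-qJ)+w_++uR. \tag{S1}$$

Since $J_+-qJ=w_+-w+uS$, this is equivalent to

$$w_+=rw+u(1-r)(\gamma-G). \tag{S2}$$

### B. Consequences of the condition on the time scales

**Lemma 1.** *There are absolute constants $c>0$ and $\lambda\in[2/5,1/2)$ such that, with $\mu=1-\lambda$, condition (4) implies the following for $I>0$:*

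*(a) $0<P'<1$;*

*(b) $0\le R\le S$ and $0\le R'\le\lambda$;*

*(c) $n$ is positive and increasing, and $(n+\mu)/I$ is nonincreasing.*

*Proof.* Put $\eta=-I\Delta'$. Differentiating Eq. (2) gives

$$0<\eta=\frac{P}{a-1+P}\int_0^\Delta e^{(\alpha-1)t}dt<\int_0^\Delta e^{(\alpha-1)t}dt. \tag{S3}$$

Thus $\alpha\eta<e^{\alpha\Delta}-1$, and $P'=e^{-\alpha\Delta}(1+\alpha\eta)\in(0,1)$. This proves (a).

If $\alpha-1\le2(a-1)$, then $\eta\le\Delta$. For $\alpha\le1$ this follows from (S3). For $\alpha>1$, put $\zeta=(\alpha-1)\Delta$. Equation (2) gives

$$I\Delta=\big[1-(a-1)(e^\Delta-1)\big]\frac{\zeta}{1-e^{-\zeta}}.$$

Since $1/\zeta-1/(e^\zeta-1)\le1/2$, the logarithmic derivative of this expression in $\Delta$ is at most $-(a-1)+(\alpha-1)/2\le0$. Hence $(I\Delta)'=\Delta-\eta\ge0$. Under condition (4), therefore,

$$\eta\le\Delta\qquad\text{or}\qquad 0<\Lambda\le c. \tag{S4}$$

*Monotonicity of $R$.* Put $d=\alpha\Delta$, $b=\rho\Delta$ and $B=b/(1-e^{-b})$. Let $\langle\cdot\rangle$ be the average over $\sigma\in[0,1]$ with density $Be^{-b\sigma}$. Then $R=Ih$, where

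$$h=e^{-d}\langle e^{d\sigma}-1\rangle=\sum_{k\ge1}p_k\langle\sigma^k\rangle,\qquad p_k=\frac{e^{-d}d^k}{k!}.$$

It follows that $R/S=\langle(e^{d\sigma}-1)/(e^d-1)\rangle\in[0,1]$. The averaged function increases in $\sigma$ and decreases in $d$. Increasing $b$ makes $\sigma$ stochastically smaller. So $R/S$ decreases in $\Delta$ and increases in $I$. Since $S'>0$, we obtain $R'\ge0$.

*Upper bound on $R'$.* Differentiating $\bar I/I=\rho\int_0^\Delta e^{(\rho-\alpha)t}dt/(e^{\rho\Delta}-1)$ gives

$$R'=h+\frac{\eta}{\Delta}H,\qquad H=-\Delta\frac{dh}{d\Delta}=Bh-p_1. \tag{S5}$$

We need the moment bounds

$$(1+B)\langle\sigma\rangle\le\frac32,\qquad (1+B)\langle\sigma^k\rangle\le\frac2{k+1}\quad(k\ge2). \tag{S6}$$

The quantity $(k+1)\langle\sigma^k\rangle$ is the average of the decreasing function $Be^{-b\sigma}$ with density $(k+1)\sigma^k$. It therefore decreases in $k$. In particular $\langle\sigma^k\rangle\le1/(k+1)$, and it suffices to check (S6) for $k=1,2$.

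For $k=1$, put $\ell=1-b/(e^b-1)\in(0,1)$. Then $\langle\sigma\rangle=\ell/b$, and

$$(1+B)\langle\sigma\rangle=\ell+(2-\ell)\langle\sigma\rangle\le1+\ell/2\le3/2.$$

For $k=2$, we have $\langle\sigma^2\rangle=2(e^b-1-b-b^2/2)/[b^2(e^b-1)]$. After clearing denominators, the required inequality is

$$(b^2-3b-3)e^{2b}+\big(6+6b+\tfrac52b^2+\tfrac32b^3\big)e^b-3-3b-\tfrac12b^2\ge0.$$

The derivatives of the left side at $b=0$ vanish in orders $0,1,2$. In order $j\ge3$ they equal

$$2^{j-2}(j^2-7j-12)+\tfrac12(3j^3-4j^2+13j+12).$$

For $j=3,\dots,8$ these numbers are $0,0,0,9,84,442$, and for $j\ge9$ both terms are positive. All Taylor coefficients are nonnegative, which proves (S6).

Consequently both $h$ and $h+H$ are at most

$$\Phi(d)=\frac{p_1}2+\sum_{k\ge2}\frac{2p_k}{k+1}.$$

Moreover,

$$\Phi(d)-\frac12\le-\frac{p_0}2+\frac{p_2}6-\frac{p_4}{10}=-e^{-d}\,\frac{(d^2-10)^2+20}{240}<0.$$

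The function $\Phi$ is continuous on $[0,\infty)$, and $\Phi(d)\le2/d$. Hence $\lambda_0=\sup\Phi<1/2$. If $\eta\le\Delta$ or $H\le0$, Eq. (S5) gives $R'\le\lambda_0$.

Now suppose that $0<\Lambda\le1/4$ and $H>0$. Then $\zeta=\Lambda b\le\min(b/4,d)$. By (S3),

$$R'\le\lambda_0+\Lambda\,b\,\varphi(\zeta)H,\qquad \varphi(\zeta)=\frac{e^\zeta-1-\zeta}{\zeta^2}.$$

The function $\varphi$ is increasing and is at most $\min(e^\zeta,e^\zeta/\zeta^2)$. We claim that $b\varphi(\zeta)H\le C_0$ for an absolute constant $C_0$. For $b\le1$ this follows from $H\le B\le2$. For $b>1$ we have $B\le2b$, and there are two cases.

If $d\ge b/2$, then $h\le B\int_0^1e^{-b\sigma-d(1-\sigma)}d\sigma\le Be^{-b/2}$. Hence $b\varphi(\zeta)H\le4b^3e^{-b/4}$.

If $d<b/2$, we use $B\langle\sigma\rangle=\ell/(1-e^{-b})\le1$ to obtain

$$H\le B^2e^{-d}\int_0^\infty e^{-b\sigma}(e^{\sigma d}-1-\sigma d)\,d\sigma=\frac{B^2d^2e^{-d}}{b^2(b-d)}\le\frac{8d^2e^{-d}}b.$$

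Since $\varphi(\zeta)\le e^d/d^2$, it follows that $b\varphi(\zeta)H\le8$.

Choose $\max(\lambda_0,2/5)<\lambda<1/2$, and set

$$c=\min\{1/4,\ 1-2\lambda,\ (\lambda-\lambda_0)/C_0\}.$$

Then (b) holds in both cases of (S4).

*Proof of (c).* The function $n=1/(e^{\rho\Delta}-1)$ is positive and increasing in $I$. Since $c\le\mu-\lambda$, Eqs. (S3) and (S4), with convexity of the exponential, give

$$\rho\eta\le\rho\int_0^\Delta e^{(\mu-\lambda)\rho t}dt\le\rho\int_0^\Delta(\mu e^{\rho t}+\lambda e^{-\rho t})\,dt=\frac\mu n+\frac\lambda{n+1}.$$

Therefore $In'=\rho\eta\,n(n+1)\le n+\mu$, which proves (c). ∎

## II. PERIODIC PHASE: PROOF OF THEOREM 1

By (S2), the fixed points are the states with $J=S(I)$ and $\Psi(I)+uG(I)=u\gamma$. By Lemma 1, $\Psi$ and $G$ increase strictly from $0$, and $\Psi\ge uI$. So there is exactly one fixed point. We mark its values by a star. It belongs to $\mathcal D$ because $w^*=\Psi^*\le u\gamma$.

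Let $\Omega=\bigcap_{j\ge0}F^j(\mathcal D)$. This compact set contains the fixed point, satisfies $F(\Omega)=\Omega$, and attracts $\mathcal D$ uniformly. Let $m$ and $M$ be the minimum and maximum of $I$ on $\Omega$. Equation (3) gives $I_+>0$ everywhere, so $m>0$.

Every state in $\Omega$ has a predecessor in $\Omega$. The current $I_-\in[m,M]$ of that predecessor satisfies

$$J=I-P(I_-),\qquad w=I-qP(I_-). \tag{S7}$$

If $m=M$, Eq. (S7) shows that $\Omega$ is the fixed point, and the theorem follows. We assume $m<M$ and derive a contradiction.

Let $\xi$ be the current preceding a maximum of $w$ on $\Omega$, and let $\chi$ be the current preceding a minimum. We have $w_{\min}\le w^*\le w_{\max}$. Equation (S2) then gives $u\gamma-uG(\xi)\ge w^*\ge u\gamma-uG(\chi)$, so

$$\xi\le I^*\le\chi.$$

### A. The largest current

We prove that

$$u<1,\qquad uM<I^*,\qquad S(M)<I^*. \tag{S8}$$

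By (S7), $w_{\max}\ge uM+qS(M)$. Apply (S1) to the step leading to this maximum. Using $J\le\xi$ and $J_+=w_{\max}-uP(\xi)$, we get

$$u\gamma\ge n(\xi)\big[u(M-P(\xi))-q(\xi-S(M))\big]+uM+qS(M)+uR(\xi). \tag{S9}$$

Next consider a step leading to a minimum of $E=n(M)J+I$ on $\Omega$. Since $J_+\ge qJ$ and $J_+=I_+-I+S(I)$, Eq. (S1) gives

$$
\begin{aligned}
u\gamma&\le n(M)(J_+-qJ)+uI_++qJ_++uR(M)\\
&=uE_++q(E_+-E)+qS(I)+uR(M).
\end{aligned}
$$

Here $E_+\le E$. A state of $\Omega$ with $I=m$ has $J\le S(m)$, so $E_+\le n(M)S(m)+m$. Thus

$$u\gamma\le u\big[n(M)S(m)+m\big]+qS(M)+uR(M). \tag{S10}$$

Lemma 1 gives

$$n(M)\le n(\xi)\frac M\xi+\mu\frac{M-\xi}\xi,\qquad R(M)-R(\xi)\le\lambda(M-\xi).$$

Also $(\mu S(m)/\xi+\lambda)(M-\xi)<M-m$, because $S(m)<\xi$ and $m<M$. Comparing (S9) with (S10) and dividing by $n(\xi)$, we obtain

$$u(M-P(\xi))-q(\xi-S(M))<uM\,\frac{S(m)}\xi.$$

Put $Q=\xi-S(m)$, so that $Q\ge P(\xi)>0$. The last inequality implies

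$$0\le uQ\,\frac{M-\xi}\xi<q(\xi-S(M))\le qQ.$$

Hence $q>0$, $S(M)<\xi$ and $uM<\xi$. This proves (S8).

### B. The smallest current

For the rest of Section II, divide all currents, including $\gamma$, by $I^*$. Then $I^*=1$, while (S1), (S2) and the conclusions of Lemma 1 are unchanged. Put

$$\theta=\frac{\mu}{1-u\lambda},\qquad\text{so that}\qquad 1-\theta=\frac{q\lambda}{1-u\lambda}.$$

We prove that

$$m\ge u\theta. \tag{S11}$$

Since $w\le I$, it suffices to exclude $w_{\min}<u\theta$. Suppose this inequality holds. Let $(\chi,J)$ precede the minimum, and put $i=\chi-1$ and $p=P(\chi)$. From $w_{\min}\ge up$ we get $p<\theta$. Together with (S8), this gives

$$S^*\ge1-p>1-\theta,\qquad i<p,\qquad ui<q,\qquad i/\chi<q. \tag{S12}$$

By Lemma 1, with $n=n(\chi)$,

$$G(\chi)-G^*\le n\,(S(\chi)-S^*)+(n+\mu)S^*\frac i\chi+\lambda i.$$

Insert this in (S2), using $u\gamma=u+qS^*+uG^*$ and $(1-r)n=r$. The result is

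$$w_{\min}\ge(1-r)A_0+rA_1,$$

where

$$A_0=u\Big(1-\mu S^*\frac i\chi-\lambda i\Big)+qS^*,\qquad A_1=u\Big(p+\frac{S^*}\chi\Big)+qJ.$$

We show that both $A_0$ and $A_1$ are at least $u\theta$.

For $A_0$, Eq. (S12) gives

$$A_0-u\theta\ge(1-\theta)(1-qu\mu)-\lambda ui=\lambda\Big[\frac{q(1-qu\mu)}{1-u\lambda}-ui\Big].$$

If $u\ge1/3$, then $q\mu\le2/5\le\lambda$, and the bracket is positive because $ui<q$. If $u<1/3$, it is positive because $i<\theta$ and $u\mu<1/5<q(1-qu\mu)$.

For $A_1$, suppose first that $u\le2/3$. Then

$$\frac{A_1}u\ge p+\frac{1-p}{1+p}\ge2\sqrt2-2>\frac9{11}\ge\theta.$$

Suppose now that $u>2/3$. From $p\ge1-S^*$ and $1/\chi>u$ we get $p+S^*/\chi\ge1-qS^*$. By (S7) and (S8),

$$J\ge\chi-P(M)=S(M)-(M-\chi)\ge S^*-q/u.$$

Since $J\ge0$, it follows that $J\ge uJ\ge uS^*-q$. Therefore $A_1\ge u-q^2$. This is at least $u\theta$, because

$$q<\frac13<\frac4{11}\le\frac{u\lambda}{1-u\lambda}.$$

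Thus $w_{\min}\ge u\theta$, contrary to our supposition. This proves (S11).

### C. A Lyapunov function

We first show that

$$u\,|G-G^*|<(2n+1)\,|\Psi-\Psi^*|\qquad\text{for } I\ge u\theta,\ I\ne1. \tag{S13}$$

Put $i=|I-1|$ and $s=|S-S^*|<i$. Then $|\Psi-\Psi^*|=ui+qs$. Lemma 1(c) gives $|n-n^*|\le(n+\mu)i/I$ on both sides of $I=1$. Hence

$$|G-G^*|\le ns+(n+\mu)\,i\,\frac{S^*}I+\lambda i.$$

For $I>1$, the right side is less than $(2n+1)i$, which suffices. For $I<1$, we have $S^*\le I+s$, and $I\ge u\theta$ gives $ui/I\le q/\mu$. Since $\mu\ge1/2$,

$$u|G-G^*|<(2n+1)ui+\frac{n+\mu}\mu\,qs\le(2n+1)(ui+qs).$$

This proves (S13).

We conclude with a discrete form of the monotone multiplier method of absolute stability theory [10]. Let

$$D(I)=u(1-r)(G-G^*)=u\big[rS+(1-r)R-(1-r)G^*\big].$$

This function is increasing, since $r'>0$, $R\le S$, and

$$D'/u=rS'+(1-r)R'+r'(S-R+G^*)>0.$$

With $\omega=w-w^*$, Eq. (S2) becomes $\omega_+=r\omega-D$. Completing the square gives

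$$\omega_+^2-\omega^2+2D\omega=-(1-r^2)\omega^2+2(1-r)D\omega+D^2\le\frac{2D^2}{1+r}. \tag{S14}$$

Define

$$U(I)=\int_1^ID(t)P'(t)\,dt\ge0,\qquad V=\frac{\omega^2}2+qU(I_-).$$

Since $I_-=P^{-1}(I-J)$, the function $V$ is continuous on $\Omega$. Monotonicity of $D$ and Eq. (S7) give

$$U(I)-U(I_-)\le D(I)\,[P(I)-P(I_-)],\qquad \omega=\Psi(I)-\Psi^*+q[P(I)-P(I_-)].$$

Combining these relations with (S14), we find

$$V_+-V\le-D\Big[\Psi-\Psi^*-\frac{u(G-G^*)}{2n+1}\Big].$$

By (S11) and (S13), $V$ is nonincreasing along orbits in $\Omega$, and it decreases strictly whenever $I\ne1$.

Take a backward orbit in $\Omega$ from a maximum of $V$. Along it $V$ is constant, so every predecessor has $I=1$. By (S7), this orbit is the fixed point, where $V=0$. Hence $V$ vanishes on $\Omega$, and so $I=1$ throughout $\Omega$. This contradicts $m<M$ and proves Theorem 1. ∎

## III. CHAOTIC PHASE: PROOF OF THEOREM 2

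In Sections III and IV we have $\alpha>1$, and all currents are measured in units of $\alpha-1$. Equation (3) is unchanged, while Eq. (2) becomes

$$(a-1)(e^\Delta-1)+I\,(1-e^{-(\alpha-1)\Delta})=1. \tag{S15}$$

Put $L=u\gamma$ and $\beta=\alpha/(\alpha-1)>1$. On $I>1$, the map extends analytically to $a=1$, where

$$r=(1-1/I)^{1/\Lambda},\qquad P=I(1-1/I)^\beta,\qquad I-\beta\le P\le I-1. \tag{S16}$$

### A. Choice of parameters

Fix $0<\delta<u/2$, and put $\hat I=1/(1-\delta)$. Choose

$$L>\hat I\,q^{1-K}\quad\text{if }u<1,\qquad L>\hat I+(K-1)\beta\quad\text{if }u=1.$$

This determines $g$. Choose $\Lambda_0$ so that, for all $\Lambda\ge\Lambda_0$,

$$(1-\delta^{1/\Lambda})(L/\hat I-q)<u-2\delta. \tag{S17}$$

For $u<1$, the choices of $\delta$, $L$ and $\Lambda_0$ do not involve $\tau_{in}$. For $u=1/2$ and $K=2$, take $\delta=1/20$ and $L/\hat I$ slightly above $2$. Then $\Lambda_0=10$ is admissible, because $(11/15)^{10}<1/20$.

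For every $a>1$ sufficiently close to $1$, two properties hold on $\mathcal D$.

**(A)** A state with $I=\hat I$ is followed by a state with $I<1$.

**(B)** A state with $I=1$ is followed by $K$ states with $I>\hat I$.

To prove (A), note that at $a=1$ and $I=\hat I$, Eqs. (S16) and (S17) give

$$I_+\le\delta\hat I+qr\hat I+(1-r)L<(1-\delta)\hat I=1.$$

The inequality persists for nearby $a$ by compactness.

To prove (B), note that at $I=1$, Eq. (S15) forces $\Delta\to\infty$ as $a\downarrow1$. Therefore $F(1,J)\to(L,L)$, uniformly in $J$. At $a=1$, the first $K$ states of the orbit starting at $(L,L)$ have $I>\hat I$. For $u<1$ this follows from $I_+\ge J_+\ge qJ$, and for $u=1$ it follows from $I_+\ge I-\beta$. Continuity gives (B).

### B. Arbitrary burst sequences

We use the method of stretching along paths [11]. Call a path in $\mathcal D$ a *crossing* if it stays in $1\le I\le\hat I$ and joins $I=1$ to $I=\hat I$. The segment $J=I$, $1\le I\le\hat I$, is a crossing.

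Parametrize any crossing by $s\in[0,1]$, starting at $I=1$. Let $I_j(s)$ be the current after $j$ iterations, and put $s_0=1$. Suppose that $j\le K$ and $I_{j-1}(s_{j-1})=\hat I$. By (A) and (B),

$$I_j(s_{j-1})<1,\qquad I_j(0)>\hat I.$$

Let $s_j<s_{j-1}$ be the first parameter at which $I_j=\hat I$.

For any $k\le K$, we then have $I_j\ge\hat I$ on $[0,s_{k-1}]$ for $0<j<k$. On the same interval, $I_k$ passes from above $\hat I$ to below $1$. Thus every crossing has a subpath whose $k$-th image is a crossing, and whose intermediate images lie in $I\ge\hat I$.

Given $k_1,k_2,\ldots\in\{1,\dots,K\}$, apply this construction successively. The nested compact parameter intervals have a common point. Its orbit stays in $I\ge1$, and by (A) it never meets $I=\hat I$. It visits $I<\hat I$ exactly at the iterates $0,\ k_1,\ k_1+k_2,\dots$. Since $\Delta$ decreases strictly in $I$, its burst sizes for $\Theta=\Delta(\hat I)$ are $k_1,k_2,\dots$.

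The states whose forward orbits stay in $I\ge1$ form a compact forward invariant set disjoint from $I=\hat I$. Recording whether $I<\hat I$ is therefore a continuous factor map from this set onto a binary subshift. The subshift contains all concatenations of the blocks $10^{k-1}$ with $1\le k\le K$. Its entropy, and hence that of $F$, is at least $\log\kappa_K$. ∎

## IV. CHAOTIC ATTRACTORS: PROOF OF THEOREM 3

We use the following result (Ref. [8], Theorem 0.1 and Section 0.2).

**Berger's theorem.** *Let $\mathcal B$ be a $C^2$ map into $\mathbb R^2$ whose $C^2$ norm on $[-3,3]^3$ is sufficiently small. For a set of parameters $t$ near $-2$ of positive Lebesgue measure, the map*

$$(x_1,x_2)\mapsto(x_1^2+t,\,0)+\mathcal B(x_1,x_2,t)$$

*preserves an ergodic, hyperbolic, physical Sinai-Ruelle-Bowen measure. In particular, this measure has a positive Lyapunov exponent and a basin of positive area.*

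### A. Two limiting maps

Set $L=\varepsilon\Lambda$, and let $\Lambda\to\infty$ and $a\downarrow1$. On compact subsets of $\{I>1,\ \varepsilon>0\}$, the map $F$ converges in $C^2$, jointly in $(I,J,\varepsilon)$, to

$$J_+=qJ+\varepsilon\log\frac I{I-1},\qquad I_+=I(1-1/I)^\beta+J_+. \tag{S18}$$

For now we use these formulas, and Eq. (3), also slightly outside $\mathcal D$.

In case (i), let $\varepsilon_u$ be the small solution of $u=\varepsilon_u\log(1/\varepsilon_u)$. Substitute

$$I=1+\varepsilon_uX,\qquad I-J=\varepsilon_uY,\qquad \varepsilon=\varepsilon_u\Big(1+\frac{\vartheta}{\log(1/\varepsilon_u)}\Big),$$

and let $u\to0$. The term $P/\varepsilon_u$ and its derivatives are $O(\varepsilon_u^{\beta-1})$.

In case (ii), substitute $I=1+X$, $I-J=Y$ and $\varepsilon=\vartheta$. Let $\tau_{in}\uparrow1$, so that $\beta\to\infty$ and $P\to0$ with its derivatives.

In each case, (S18) converges in $C^2$, on compact sets with $X>0$, to

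$$F_0(X,Y)=(f_\vartheta(X)-q_0Y,\ 0),$$

where

$$
\begin{aligned}
\text{(i)}\quad &f_\vartheta(X)=X-\log X+\vartheta, &&q_0=1;\\
\text{(ii)}\quad &f_\vartheta(X)=qX-u+\vartheta\log(1+1/X), &&q_0=q,\quad\vartheta>0.
\end{aligned}
$$

Both functions have positive second derivative and a unique critical point $X_0(\vartheta)$. The critical value $\nu(\vartheta)$ has positive derivative and vanishes at some $\vartheta_0$. Indeed, in case (i) it equals $1+\vartheta$, and in case (ii) it increases from $-u$ to $\infty$.

Near $X=0$, we have $f_\vartheta(X)=-\kappa\log X$ plus an analytic function, with $\kappa=1$ or $\kappa=\vartheta$. The difference $X-f_\vartheta(X)$ is increasing, and both it and $f_\vartheta(X)$ tend to infinity with $X$.

### B. Rescaling over a long burst

The rescaling below follows the one used near homoclinic tangencies [12].

**Lemma 2.** *There are affine changes of $X$, $Y$ and $\vartheta$, depending on $k$, in which $F_0^{k+2}$ converges in $C^2([-3,3]^3)$ to $(x_1^2+t,0)$ as $k\to\infty$.*

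*Proof.* Let $X_0<X_1<X_2<\cdots$ be the successive preimages of $X_0$ under the increasing branch of $f_\vartheta$. We have

$$X_{j+1}-X_j=X_{j+1}-f_\vartheta(X_{j+1})\ge X_0-\nu.$$

Near $\vartheta_0$ these increments are bounded below, and hence they tend to infinity. Thus $X_k/k\to\infty$, uniformly near $\vartheta_0$.

Also $f_\vartheta(\nu(\vartheta))\to\infty$ as $\vartheta\downarrow\vartheta_0$. For large $k$, the intermediate value theorem therefore gives parameters $\vartheta_k>\vartheta_0$, tending to $\vartheta_0$, at which $f(\nu)=X_k$. At such a parameter the critical point has period $k+2$.

From now on, $\nu$, $\kappa$ and the $X_j$ are evaluated at $\vartheta_k$. Since $\kappa\log(1/\nu)=X_k+O(1)$,

$$k=o(\log(1/\nu)). \tag{S19}$$

Let $d_k=(f^k)'(X_k)$. There is a constant $C$ such that $C^{-k}\le d_k\le1$. The first and second derivatives of $f$ in $(X,\vartheta)$ are bounded on complex neighborhoods of fixed radius of all the points $(X_j,\vartheta_k)$. After enlarging $C$, induction gives

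$$f^k_{\vartheta_k+e_2}(X_k+e_1)=X_0+d_ke_1+O\big(C^k(|e_1|^2+|e_2|)\big) \tag{S20}$$

for complex $e_1,e_2$ of modulus at most $C^{-k}$.

Put $s=\nu/d_k$. By (S19), $C^k=\nu^{-o(1)}$ and $s=\nu^{1-o(1)}$. Substitute

$$X=X_0+sx_1,\qquad Y=s^3x_2,\qquad \vartheta=\vartheta_k+s^2t,$$

where $(x_1,x_2,t)$ ranges over a bounded complex set. Define

$$W=\tfrac12f''(X_0)\,x_1^2+\partial_\vartheta f(X_0)\,t.$$

Both coefficients converge to positive limits. After one iteration, the first coordinate is $\nu+s^2W+O(s^3)$ and the second is zero. After two iterations, the logarithmic singularity gives the first coordinate

$$X_k-\kappa\,\frac{s^2}\nu\,W+O(\nu^{2-o(1)}).$$

By (S20), after $k+2$ iterations it is

$$X_0-\kappa sW+O(\nu^{2-o(1)}).$$

The rescaled map is therefore $(-\kappa W,0)+o(1)$, uniformly on bounded complex sets. Cauchy's estimates give the same convergence for the derivatives. A further linear rescaling of $x_1$ and $t$ turns $-\kappa W$ into $x_1^2+t$. ∎

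### C. Return to the network

Fix $k$ so large that the error in Lemma 2 is less than half the size allowed by Berger's theorem. The finitely many iterates involved stay in a compact subset of $X>0$.

Next take $u$ sufficiently small in case (i), or $\tau_{in}$ sufficiently close to $1$ in case (ii). Finally take $\Lambda$ sufficiently large and $a-1>0$ sufficiently small. By Section IV A, the rescaled $F^{k+2}$ satisfies the hypothesis of Berger's theorem. The parameter $t$ is a nonconstant affine function of $g$, so the conclusion holds for a set of couplings of positive measure.

It remains to check that the basin meets the physical triangle in positive area. The Jacobian determinant of $F$ is $qrP'>0$, so $F$ sends sets of positive area to sets of positive area. In the rescaled region, $I$ is bounded and $J$ is close to $I$. For large $L$, its image satisfies

$$J_+>0,\qquad I_+-J_+=P>0,\qquad I_+<L,$$

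and hence lies in $\mathcal D$.

Averaging the measure over $k+2$ iterations gives an ergodic $F$-invariant measure on $\mathcal D$. It has a positive Lyapunov exponent, and its basin has positive area in $\mathcal D$. ∎
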